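# The BFGS method with exact line searches can fail with vanishing steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the BFGS method with exact line searches can keep the gradients of a $C^\infty$ function of three variables away from zero while its $k$th step has length of order $\sqrt{\log k/k}$. The rate and the dimension are both optimal. For functions with Lipschitz gradient, such a failure is impossible in any dimension if the steps are $o(\sqrt{\log k/k})$, and impossible in two variables if they tend to zero.

## 1. Introduction

The convergence of the BFGS method on convex functions has been understood since the work of Powell [9, 10]. Without convexity the method can fail. After the examples of Powell [12] and Dai [1], Mascarenhas [6] showed that it can fail even when every line search returns a global minimizer. Later examples added convexity along the search lines, polynomial objectives, bounded level sets and arbitrary Wolfe constants [2, 3, 7, 8].

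In [6] the iterates jump around the vertices of an octagon and the gradient nearly reverses at each jump. In the other examples just cited the steps are also bounded away from zero. Are the jumps necessary, or could the iterates creep along the sides of a polygon, with steps and gradient changes tending to zero?

Two classical results suggest that they could not. Powell [11] proved that vanishing steps rule out failure for the Polak–Ribière method with exact line searches, which coincides with the BFGS method in two variables. Pu and Yu [13] proved that, for smooth functions in any dimension, a convergent sequence of DFP iterates with exact line searches has a stationary limit. By Dixon's theorem [4] this also covers BFGS. To our knowledge, the case of vanishing steps without convergence of the iterates has not been settled in more than two variables.

We show that failure is possible in this case, and we find exactly how fast the steps can shrink. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. An *exact run* is an infinite sequence with $B_0$ positive definite, $g_k\neq0$, $\alpha_k>0$ and

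$$B_ks_k=-\alpha_kg_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad s_k^Tg_{k+1}=0. \tag{1}$$

It *fails* if $\inf_k\|g_k\|>0$.

**Theorem 1.** *Suppose that $f:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient and that an exact run fails. Then*

$$\limsup_{k\to\infty}\ \|s_k\|\sqrt{k/\log k}>0\qquad\text{and}\qquad\sum_k\|s_k\|^2=\infty. \tag{2}$$

*If $n=2$, then $s_k$ does not tend to $0$.*

The last sentence is Powell's result, included for comparison. The next theorem shows that neither the rate in (2) nor the restriction $n=2$ can be improved. We write $e_z=(0,0,1)^T$.

**Theorem 2.** *There are $C^\infty$ functions $f^{\rm glob},f^{\rm loc}:\mathbb R^3\to\mathbb R$, with bounded level sets and Lipschitz gradients, that share an exact run with the following properties.*

*(a) $\|g_k\|\ge1$ for all $k$, and $g_k/\|g_k\|\to e_z$.*

*(b) For $k\geq 2$, $\|s_k\|\sqrt{k/\log k}$ stays between two positive constants. The limit points of $x_k$ form the perimeter of the square $[-1,1]^2\times\{0\}$.*

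*(c) The point $x_{k+1}$ is the unique global minimizer of $f^{\rm glob}$ on the line through $x_k$ and $x_{k+1}$, and it is the first local minimizer of $f^{\rm loc}$ on the search ray.*

*(d) Both functions satisfy $f(x_{k+1})-f(x_k)\le s_k^Tg_k$, so the strong Wolfe conditions hold for all admissible constants.*

Adding squares of new variables extends the example to every $n\ge3$. By [4], both theorems hold for each member of the Broyden class whose matrices stay positive definite, including DFP. For DFP the exactness of the searches matters in Theorem 1: Liu et al. [5] recently made that method fail with inexact Wolfe steps of order $k^{-2/3}$.

The example works as follows. Write $x=(c,z)$ with $c\in\mathbb R^2$. The horizontal components $c_k$ follow a square spiral, whose $m$th side takes $N_m$ steps. The gradient is almost vertical, and its length ripples between 1 and 2 in the middle of each side. These ripples make $B_k$ grow geometrically in $m$. Meanwhile the angle between consecutive steps shrinks by a factor of roughly $N_m$ per step, and turning the next corner amounts to magnifying what is left of it. The growth of $B_k$ pays for this as long as $N_m^{N_m}$ is at most a small exponential in $m$. Hence $N_m$ can be of order $m/\log m$, which gives the rate in (b).

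We now make this precise. Consider vectors $u_k\in\mathbb R^2$ and positive numbers $\sigma_k,\gamma_k$ for $k\ge-1$, and numbers $R_k>0$ and $b_k\in\mathbb R$ for $k\ge0$. Put

$$\eta_k=\gamma_k-\gamma_{k-1},\qquad \mu_k=\frac1{R_k\sigma_{k-1}},\qquad \theta_k=-\frac{\eta_k+b_k}{\gamma_{k+1}(1+\mu_kb_k^2)}. \tag{3}$$

We require consecutive $u_k$ to be linearly independent and, for $k\geq0$,

$$u_{k+1}=(1+\theta_k\mu_kb_k\gamma_k)\,u_k+\theta_k(1-\mu_kb_k\eta_k)\,u_{k-1}, \tag{4}$$

$$R_{k+1}=R_k\frac{(1-\mu_kb_k\eta_k)^2}{1+\mu_kb_k^2}. \tag{5}$$

The $b_k$ are the controls with which we steer. Starting from any $p_{-1}\in\mathbb R^2$ and $x_{-1}\in\mathbb R^3$, define $p_k$ by

$$(p_{k+1}-p_k)^Tu_k=\frac1{\gamma_k},\qquad (p_{k+1}-p_k)^Tu_{k+1}=\frac1{\gamma_k}-\frac1{\gamma_{k+1}}, \tag{6}$$

and set

$$g_k=\gamma_k(p_k,1),\qquad d_k=(u_k,-p_{k+1}^Tu_k),\qquad x_{k+1}=x_k+\sigma_kd_k. \tag{7}$$

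Let $w_k$ be the vector orthogonal to $d_{k-1}$ and $d_k$ whose third coordinate is 1. The Hessian approximations are

$$B_k=\frac{g_kg_k^T}{q_k}+\frac{y_{k-1}y_{k-1}^T}{\sigma_{k-1}}+R_kw_kw_k^T,\qquad q_0=1,\quad q_{k+1}=\frac{\sigma_{k-1}}{\theta_k^2(1+\mu_kb_k^2)}. \tag{8}$$

**Theorem 3.** *Under these conditions the matrices $B_k$ are positive definite, and (1) holds for $k\ge0$ with $\alpha_k=\sigma_k/q_k$. Moreover, $s_k^Tg_k=-\sigma_k$.*

For $\gamma_k=(-1)^k$ and $b_k\to\infty$, equation (4) formally becomes $u_{k+1}=2u_k-2u_{k-1}$. Its characteristic roots $1\pm i$ produce the octagon of [6]. We take instead $\gamma_k=\varphi(c_k)$, where

$$\varphi(c)=1+\Psi(c^{(1)})+\Psi(c^{(2)})$$

and $\Psi:\mathbb R\to[0,1]$ is smooth, even and zero outside $(-1/2,1/2)$. Let $E_m=(\cos\frac{m\pi}2,\sin\frac{m\pi}2)$, and let $\mathcal L_k$ be the line through $c_k$ and $c_{k+1}$.

**Theorem 4.** *There are $\Psi$ and $\lambda\in(0,1)$ such that, for every large $m_0$, equations (3)–(7) have a solution with $\gamma_k=\varphi(c_k)$ and the following structure. The steps $k\ge0$ form consecutive sides $m=m_0,m_0+1,\dots$, and side $m$ has*

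$$N_m=\lfloor m\log(1/\lambda)/\log m\rfloor$$

*steps. It starts on the line $E_{m-1}^Tc=1+1/(m-1)$ and ends on the line $E_m^Tc=1+1/m$. If step $k$ belongs to side $m$, then $c_{k+1}-c_k$ has length between $2/N_m$ and $4/N_m$, makes an angle $O(m^{-4})$ with $E_m$, and*

$$\operatorname{dist}(c_l,\mathcal L_k)\ge\lambda^{3m}\quad\text{for all } l\ge k+2, \tag{9}$$

$$\|p_k\|+|z_k|+\sigma_k\le\lambda^{24m}. \tag{10}$$

By (10), the function $z\varphi(c)$ already has the right gradients up to exponentially small errors. The functions in Theorem 2 are obtained by correcting it. Three devices here come from [6]: an objective that is linear in $z$ near the iterates, a sum of three rank one terms for $B_k$, and the use of cutoff functions to make a minimizer global. Theorem 1 starts from trace and determinant estimates in the tradition of [9, 10, 13]. Its new ingredient is to weight the determinant identity by the lengths of the normalized directions.

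The example concerns exact arithmetic. Its constants are extravagant and each corner relies on an exponentially accurate cancellation, so we make no claim that it can be observed in floating point.

Section 2 contains the identities behind Theorem 1 and the proof of Theorem 3. Section 3 proves Theorems 1, 4 and 2.

## 2. Algebra

For an arbitrary exact run, put $H_k=B_k^{-1}$ and

$$\sigma_k=s_k^Ty_k,\quad q_k=g_k^TH_kg_k,\quad d_k=\frac{s_k}{\sigma_k}=-\frac{H_kg_k}{q_k},\quad v_k=d_{k+1}-d_k,\quad P_k=H_k-q_kd_kd_k^T.$$

The matrix $P_k$ is positive semidefinite and $P_kg_k=0$.

**Lemma 1.** *Every exact run satisfies $d_{k+1}^Ty_k=0$ and*

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|g_k\|^2}{q_k}+\frac{\|y_k\|^2}{\sigma_k},\qquad \det B_{k+1}=\frac{q_k}{\sigma_k}\det B_k, \tag{11}$$

$$P_{k+1}=P_k-q_{k+1}v_kv_k^T+\sigma_kd_kd_k^T,\qquad q_{k+1}=y_k^TP_ky_k. \tag{12}$$

*Proof.* Since $\sigma_k=\alpha_kq_k$, equations (11) are the usual trace and determinant formulas for the update. The inverse update is

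$$H_{k+1}=(I-d_ky_k^T)H_k(I-y_kd_k^T)+\sigma_kd_kd_k^T.$$

Because $(I-d_ky_k^T)d_k=0$, we may replace $H_k$ by $P_k$ here. With $a=P_ky_k=P_kg_{k+1}$ and $q=y_k^Ta=g_{k+1}^Ta$, this gives

$$H_{k+1}=P_k-d_ka^T-ad_k^T+(q+\sigma_k)d_kd_k^T.$$

Hence $H_{k+1}g_{k+1}=a-qd_k$, so $q_{k+1}=q$ and $d_{k+1}=d_k-a/q$. The last vector is orthogonal to $y_k$, and subtracting $qd_{k+1}d_{k+1}^T$ from $H_{k+1}$ yields (12). ∎

*Proof of Theorem 3.* Equations (6) and (7) imply, for $k\geq-1$,

$$d_k^Tg_k=-1,\qquad d_k^Tg_{k+1}=0,\qquad d_{k+1}^Tg_k=-1. \tag{13}$$

Thus $s_k^Tg_{k+1}=0$ and $s_k^Ty_k=-s_k^Tg_k=\sigma_k$.

The inner products of $g_k,y_{k-1},w_k$ with $d_k$ are $-1,0,0$, and with $d_{k-1}$ they are $0,1,0$. These three vectors are therefore independent, $B_k$ is positive definite and $B_ks_k=-(\sigma_k/q_k)g_k$. Note that $q_{k+1}$ is well defined, since the independence of $u_k$ and $u_{k+1}$ forces $\theta_k\ne0$.

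It remains to check the update. Drop the subscript $k$ from $\theta,\mu,b,\eta$ and let

$$V=(1-\mu b\eta)d_{k-1}+\mu b(\gamma_kd_k+e_z).$$

Then $V^Tg_k=0$, $V^Ty_{k-1}=1$ and $V^Tw_k=\mu b$. By (4) and (13), the vectors $d_k+\theta V$ and $d_{k+1}$ have the same horizontal part and the same inner product with $g_k$. As $\gamma_k\neq0$, they are equal. Comparing inner products with the basis $d_k,d_{k+1},e_z$, we now find

$$a:=y_{k-1}+bw_k=-\theta(1+\mu b^2)g_{k+1},\qquad a':=w_k-\mu by_{k-1}=(1-\mu b\eta)w_{k+1}.$$

Since $R_k\mu=1/\sigma_{k-1}$, expanding the products and using (5) and (8) gives

$$\frac{y_{k-1}y_{k-1}^T}{\sigma_{k-1}}+R_kw_kw_k^T=\frac{aa^T/\sigma_{k-1}+R_ka'a'^T}{1+\mu b^2}=\frac{g_{k+1}g_{k+1}^T}{q_{k+1}}+R_{k+1}w_{k+1}w_{k+1}^T.$$

The left side is $B_k-B_ks_ks_k^TB_k/s_k^TB_ks_k$. Adding $y_ky_k^T/\sigma_k$ turns the right side into $B_{k+1}$. ∎

## 3. Estimates

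Throughout this section $C$ denotes a positive constant that may change from line to line.

*Proof of Theorem 1.* All the claims are immediate unless $s_k\to0$, so we assume this. Let $L$ be the Lipschitz constant, $D_k=\|d_k\|$, and

$$S_k=16+\sum_{j<k}\|s_j\|D_j,\qquad T_k=\sum_{j<k}D_j.$$

We have $S_k\to\infty$, because

$$1=d_k^Ty_k\le L\|s_k\|D_k. \tag{14}$$

Note that $\sigma_jD_j^2=\|s_j\|D_j$ and $\|y_j\|^2/\sigma_j\le L^2\|s_j\|D_j$. Also $\|g_k\|^2/q_k\le\operatorname{tr}B_k$ and $\inf\|g_k\|>0$. Summing the traces in (11) and (12), we get

$$\operatorname{tr}B_k+\sum_{j\le k}\frac1{q_j}\le CS_k,\qquad \operatorname{tr}P_k+\sum_{j<k}q_{j+1}\|v_j\|^2\le CS_k. \tag{15}$$

The Cauchy–Schwarz inequality then gives

$$\sum_{j<k}|D_{j+1}-D_j|\le\sum_{j<k}\|v_j\|\le CS_k,\qquad D_k\le CS_k. \tag{16}$$

By (12) and (15), $q_k\le CS_k$, so $\operatorname{tr}H_k\le CS_k^3$. Together with (15), this shows that $|\log\det B_j|\le C\log S_k$ for $j\le k$. Summation by parts, (11) and (16) now lead to

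$$\sum_{j<k}D_j\log\frac{q_j}{\sigma_j}=\sum_{j<k}D_j(\log\det B_{j+1}-\log\det B_j)\le CS_k\log S_k.$$

On the other hand, $\sigma_j/q_j=\|s_j\|\cdot(q_jD_j)^{-1}$. Jensen's inequality with weights $D_j/T_k$, applied to each factor, yields

$$\sum_{j<k}D_j\log\frac{\sigma_j}{q_j}\le T_k\log\frac{S_k}{T_k}+T_k\log\frac{CS_k}{T_k}.$$

Thus $X=T_k/S_k$ satisfies $X\log(X^2/C)\le C\log S_k$. Either $X\le\max(C,\sqrt{\log S_k})$, or the logarithm on the left is at least $\frac12\log\log S_k$. In both cases

$$T_k\le C\,S_k\frac{\log S_k}{\log\log S_k}. \tag{17}$$

By (16), $S_{k+1}\le(1+C\|s_k\|)S_k$. Hence $S_{k+1}/S_k\to1$ and

$$\log S_k\le C+C\sum_{j<k}\|s_j\|. \tag{18}$$

Let $I_i=\{k:2^i\le S_k<2^{i+1}\}$. For large $i$ we have, using (16) and (17),

$$\sum_{I_i}\|s_k\|D_k\ge2^{i-1},\qquad \sum_{I_i}D_k\le C2^i\frac{i}{\log i},\qquad \sum_{I_i}D_k^2\le C4^i\frac i{\log i}.$$

It follows that

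$$\max_{I_i}\|s_k\|\ge\frac{\log i}{Ci},\qquad \sum_{I_i}\|s_k\|^2\ge\frac{\log i}{Ci}. \tag{19}$$

The second bound shows that $\sum\|s_k\|^2$ diverges. If $\|s_k\|=o(\sqrt{\log k/k})$, then (18) gives $i\le\sqrt{k\log k}$ for $k\in I_i$ and large $i$. Then $\log i/i\ge\frac12\sqrt{\log k/k}$, which contradicts the first bound in (19). This proves (2).

If $n=2$, the relations $d_k^Tg_{k+1}=0$, $d_{k+1}^Tg_{k+1}=-1$ and $d_{k+1}^Ty_k=0$ force

$$d_{k+1}=\big((g_{k+1}^Ty_k)d_k-g_{k+1}\big)/\|g_{k+1}\|^2.$$

So $D_{k+1}\le C+C\|s_k\|D_k$ and $D_k$ is bounded. This contradicts (14). ∎

*Proof of Theorem 4.* Choose $\Psi$ oscillating so much that $\int\Psi'^2\ge10^6$, and put

$$A=56+3\max|\Psi'|,\qquad \varepsilon=\frac1{600A},\qquad \lambda=(1+\varepsilon)^{-1/30},\qquad Z_m=(1+\varepsilon)^m=\lambda^{-30m}.$$

From now on constants are independent of $m$ and $m_0$, and $m_0$ is as large as the inequalities below require. In particular $4N_m\le m$, so $(4N_m)^{-N_m}\ge\lambda^m$.

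We use two consequences of (3)–(5). The first is

$$R_{k+1}-R_k=\frac1{\sigma_{k-1}}\Big(\eta_k^2-\frac{(\eta_k+b_k)^2}{1+\mu_kb_k^2}\Big)\ge\frac{\eta_k^2}{\sigma_{k-1}}-\frac{(\eta_k+b_k)^2}{\sigma_{k-1}}. \tag{20}$$

We call the last two fractions the *gain* and the *loss*. The second is that, when $\gamma_{k-1}=\gamma_k=\gamma_{k+1}=1$,

$$u_{k+1}=\frac{u_k-b_ku_{k-1}}{1+\mu_kb_k^2}. \tag{21}$$

We build one side at a time. On side $m$ we write $N=N_m$ and $Z=Z_m$, renumber the steps as $j=0,\dots,N-1$, and use coordinates in the basis $E_m,E_{m+1}$. Let $t_0$ be the first coordinate of $c_0$, and let $h=h_m=(1+1/m-t_0)/N$. We look for

$$u_j=h^2Z\xi_j\,(1,\tau_j),\qquad \sigma_j=\frac1{hZ\xi_j},\qquad\text{so that}\quad c_{j+1}-c_j=h(1,\tau_j).$$

The first coordinates $t_j=t_0+jh$ are known in advance, and we set $\gamma_j=1+\Psi(t_j)\in[1,2]$. The induction hypothesis is

$$\begin{gathered}c_0=\Big(t_0,\,-1-\tfrac1{m-1}\Big),\quad \Big|t_0+1+\tfrac1{m-2}\Big|\le m^{-3},\quad \tau_0=0,\quad \lambda^{3m}\le\xi_0\le\tfrac1m,\quad R_0\ge\tfrac Z\varepsilon,\\ \gamma_{-1}=1,\qquad \sigma_{-1}=\frac1{h_{m-1}Z_{m-1}},\qquad u_{-1}=h_{m-1}^2Z_{m-1}(\tau',-1),\quad|\tau'|\le1.\end{gathered} \tag{22}$$

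For $m=m_0$ we simply choose such data, with $\tau'=0$ and $h_{m-1}=h$. Note that $2\le Nh\le3$, and that $h_{m-1}/h\to1$ as $m\to\infty$.

*The first step.* In (21) take $b_0=\pm m^{-4}\xi_0h^2Z/(h_{m-1}^2Z_{m-1})$. Then $|b_0|\le1$, $\mu_0\le h_{m-1}$ and

$$u_1=h^2Z\xi_0\,(1\mp m^{-4}\tau',\ \pm m^{-4})/(1+\mu_0b_0^2).$$

Therefore $\xi_0/2\le\xi_1\le2\xi_0$ and $m^{-4}/2\le|\tau_1|\le2m^{-4}$, and the loss is at most $2hZ$. The sign of $\tau_1$ is free and will be chosen below.

*The profile.* Let $J$ be the least integer with $\xi_0^{(3/4)^{J-1}}\ge1/8$. By (22), $4\le J\le C\log m$. We prescribe

$$\xi_j=\xi_0^{(3/4)^{j-1}}\quad(2\le j<J),\qquad \xi_j=\min\big(j-J+\tfrac12,\ N-j\big)^2\quad(J\le j<N).$$

From $j=1$ on, this sequence increases to a peak of at least $N^2/9$ and then decreases, ending with $4,1$. For $1\le j\le N-2$,

$$\frac{\xi_{j+1}}{2N}\le|\xi_{j+1}-\xi_j|\le14\sqrt{\xi_{j-1}},\qquad h\xi_j\le15\sqrt{\xi_{j-1}},\qquad h\sqrt{\xi_{j-1}}\le3. \tag{23}$$

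Indeed, for $j<J$ we have $\xi_j\le0.6\,\xi_{j+1}$ and $\xi_{j+1}^2\le8\xi_{j-1}$. For $j\ge J$ we have $\frac14\le\sqrt{\xi_{j-1}}\le N$, $|\sqrt{\xi_j}-\sqrt{\xi_{j-1}}|\le1$ and $|\sqrt{\xi_{j+1}}-\sqrt{\xi_j}|\in\{\frac12,1\}$.

*The middle steps.* Let $1\le j\le N-2$ and suppose that $R_j\ge Z/(2\varepsilon)$, so that $\mu_j\le2\varepsilon h\xi_{j-1}$. With $\delta=(\xi_{j+1}-\xi_j)/\xi_{j-1}$, the first coordinate of (4) is the following equation for $b_j$:

$$\theta_j\big(1-\mu_jb_j\eta_j+\mu_jb_j\gamma_j\xi_j/\xi_{j-1}\big)=\delta. \tag{24}$$

On the interval $|\eta_j+b_j|\le4|\delta|$, the bounds (23) give $|b_j|,|\eta_j|\le A/\sqrt{\xi_{j-1}}$. Hence

$$\mu_jb_j^2,\ \mu_j|b_j\eta_j|\le2\varepsilon hA^2\le\tfrac1{10},\qquad \mu_j|b_j|\gamma_j\xi_j/\xi_{j-1}\le60\varepsilon A=\tfrac1{10}.$$

The left side of (24) is thus $-(\eta_j+b_j)$ times a continuous factor larger than $1/4$. By the intermediate value theorem, (24) has a solution in the interval. The second coordinate of (4) then defines $\tau_{j+1}$. The same bounds show that the coefficient of $u_j$ in (4) is positive, and that the coefficient $\beta_j$ of $u_{j-1}$ satisfies $\frac12\le\beta_j/\delta\le2$.

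The loss is at most $16\delta^2hZ\xi_{j-1}\le3136\,hZ$. The losses accumulated on this side are therefore less than $10^4Z\le Z/(2\varepsilon)$. This justifies the assumption on $R_j$, by induction on $j$.

*The slopes.* Let $\kappa_j=\tau_{j+1}-\tau_j$ for $0\le j\le N-2$. Taking the determinant of (4) with $u_j$, we get

$$r_j:=\kappa_j/\kappa_{j-1}=-\beta_j\xi_{j-1}/\xi_{j+1}.$$

So $r_j$ is within a factor 2 of $\xi_j/\xi_{j+1}-1$. By (23), $|r_j|\ge1/(4N)$, and

$$|\kappa_j|\ge\tfrac12m^{-4}(4N)^{-N}\ge\lambda^{2m}. \tag{25}$$

While the profile increases we have $0<\beta_j\xi_{j-1}<\xi_{j+1}$, so $-1<r_j<0$. The last of these negative ratios is $O(1/N)$. While the profile decreases, $0<r_j\le6/(N-j-1)$. We claim that

$$0\le\frac{\kappa_j+\dots+\kappa_i}{\kappa_j}\le e^6\qquad(0\le j\le i\le N-2). \tag{26}$$

For fixed $i$, call this quotient $\rho_j$. Then $\rho_i=1$ and $\rho_j=1+r_{j+1}\rho_{j+1}$. A product of $l$ consecutive positive ratios is at most $6^l/l!$, so $1\le\rho_j\le e^6$ as long as only positive ratios occur. The last negative ratio brings $\rho_j$ into $[0,1]$, and the earlier ones keep it there. This proves (26).

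In particular $|\tau_j|\le2e^6m^{-4}$. The second coordinate of every $c_j$ is then $-1-1/(m-1)+O(m^{-4})$, which confirms that $\gamma_j=\varphi(c_j)$. The number of negative ratios does not depend on the sign of $\tau_1$, so we can choose this sign to make $\kappa_{N-2}>0$.

*The corner.* Take $b_{N-1}=1/4$. The loss is $hZ/4$, and (21) gives

$$u_N=h^2Z\,(0,\kappa_{N-2})/(1+\mu_{N-1}/16).$$

This is a positive multiple of $E_{m+1}$, and the value of $\xi_0$ for the next side is within a factor 2 of $\kappa_{N-2}$. By (25) and the bound on the $\tau_j$, all of (22) holds for side $m+1$, except possibly the bound on $R$.

To check that bound, note that $\eta_j\ne0$ only if $[t_{j-1},t_j]$ meets $(-1/2,1/2)$. For such $j$ we have $h\sqrt{\xi_{j-1}}\ge1/3$, because $hJ\to0$. The total gain is therefore at least

$$\frac Z9\sum_j\frac{\eta_j^2}h=\frac Z9\Big(\int\Psi'^2+o(1)\Big)\ge10^5Z.$$

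The total loss is below $10^4Z$, so $R_N\ge Z/\varepsilon+Z=Z_{m+1}/\varepsilon$. The induction is complete.

*The bounds (9) and (10).* For $j+2\le l\le N$, the offset of $c_l$ from $\mathcal L_j$ in the second coordinate is $h\sum_{i=j+1}^{l-1}(\tau_i-\tau_j)$. By (26), no term has sign opposite to the first one, which is $\kappa_j$. So the distance from $c_l$ to $\mathcal L_j$ is at least $h|\kappa_j|/2\ge\lambda^{3m}$.

All points after $c_N$ lie in $[-2,2]^2$ and have second coordinate at least $-1-1/m$. Over this range, the second coordinate on $\mathcal L_j$ is $-1-1/(m-1)+O(m^{-4})$. This proves (9).

On side $m$ we have $\|u_k\|\ge h^2Z\lambda^{3m}/2$. By (25) and the formula for $u_N$, the sine of the angle between $u_k$ and $u_{k+1}$ is at least $\lambda^{2m}/2$. These vectors are thus independent, and (6) gives

$$\|p_{k+1}-p_k\|\le\frac{\|u_k\|+\|u_{k+1}\|}{|\det(u_k,u_{k+1})|}\le Cm^2\lambda^{25m}.$$

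Hence $p_k$ converges, and we choose its initial value so that the limit is 0. Then $\|p_k\|\le Cm^3\lambda^{25m}$. Since

$$z_{k+1}-z_k=-p_{k+1}^T(c_{k+1}-c_k), \tag{27}$$

we can likewise arrange that $z_k\to0$ and $|z_k|\le Cm^3\lambda^{25m}$. Finally $\sigma_k\le m\lambda^{27m}$, and (10) follows. ∎

*Proof of Theorem 2.* Take the sequences of Theorem 4, which satisfy (1) by Theorem 3. Let $m=m(k)$ be the side containing step $k$. Part (a) follows from (7) and (10). For large $k$, the index $k$ is of order $m^2/\log m$ and $\|s_k\|$ is of order $\log m/m$. This and the shape of the spiral give (b).

Let $\Gamma_k$ be the segment $[c_k,c_{k+1}]$. Successive turns of the spiral are about $4/m^2$ apart and the slopes are $O(m^{-4})$. Therefore:

- $\Gamma_k$ is at distance at least $m^{-2}$ from every $\Gamma_l$ with $|l-k|\ge2$, and $c_k$ is at least this far from every other $c_l$.
- $\mathcal L_k$ does not meet the square $\|c\|_\infty\le1+1/m$.

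Call a family of smooth functions, indexed by $k$ or $m$, *tame* if its derivatives of each fixed order are bounded by a polynomial in $m$. Cutoffs obtained by mollifying indicator functions at scale $m^{-4}$ are tame. A series of tame functions with coefficients $O(\lambda^m)$ converges uniformly with all its derivatives, because $N_m\le m$.

Let $\zeta:\mathbb R^3\to[0,1]$ be smooth, compactly supported and equal to 1 on $[-2,2]^3$. Define

$$f_0(x)=\zeta(x)\,z\varphi(c)+(1-\zeta(x))\|x\|^2.$$

Both objective functions will be $f_0$ plus series of the kind just described. They are thus $C^\infty$, with bounded level sets and Lipschitz gradients.

Put $F_k=\sum_{j\ge k}\lambda^{20m(j)}\le\lambda^{19m}$ and

$$\ell_k(c)=F_k-z_k\gamma_k+\big(\gamma_kp_k-z_k\nabla\varphi(c_k)\big)^T(c-c_k).$$

The function $z\varphi(c)+\ell_k(c)$ has value $F_k$ and gradient $g_k$ at $x_k$, and so will both objective functions. Since $F_k-F_{k+1}=\lambda^{20m}\ge\sigma_k$, this will prove (d).

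Parametrize the $k$th search line by horizontal distance. By (10) and (27), $z$ and its derivative are $O(\lambda^{24m})$ on the part of this line in the support of $\zeta$. The second derivative of $z\varphi(c)$ there is also $O(\lambda^{24m})$. Moreover,

$$f_0\ge-\lambda^{23m}\ \text{ on the whole line},\qquad |\ell_k-F_k|\le\lambda^{23m}\ \text{ on }[-2,2]^2. \tag{28}$$

*The function $f^{\rm glob}$.* Let $\psi_k:\mathbb R^2\to[0,1]$ be a tame cutoff, equal to 1 within distance $m^{-3}/2$ of $c_k$ and to 0 beyond distance $m^{-3}$. These cutoffs have disjoint supports. Let $\omega_m:\mathbb R^2\to[0,1]$ be tame, equal to 0 for $\|c\|_\infty\le1+1/(2m)$ and to 1 for $\|c\|_\infty\ge1+1/m$. Fix a smooth $\Theta$ with $\Theta(0)=0$, $\Theta(t)\ge t$ on $[0,1]$ and $\Theta(t)=1$ for $t\ge1$. With $\mathcal C=\{c_k:k\geq0\}$, set

$$\Omega_m(c)=\omega_m(c)\,\Theta\big(m^6\operatorname{dist}(c,\mathcal C)^2\big),\qquad f^{\rm glob}=f_0+\sum_{k\ge0}\psi_k\ell_k+\sum_{m\ge m_0}\lambda^m\Omega_m.$$

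A point of $\mathcal C$ within $2m^{-3}$ of the support of $\omega_m$ lies on a side of index at most $3m$. It is then at least $(3m)^{-2}$ away from the rest of $\mathcal C$, so $\Omega_m$ is smooth and tame. Each $\Omega_m$ vanishes with its gradient on $\mathcal C$. Thus $f^{\rm glob}$ has the required values and gradients.

Every term of both series is nonnegative, by (28). Let $x=(c,z)\ne x_{k+1}$ lie on the $k$th search line, so that $\omega_m(c)=1$. By (9), one of the following cases occurs.

**Case 1:** $\operatorname{dist}(c,\mathcal C)\ge\lambda^{3m}$. Then $f^{\rm glob}(x)\ge\lambda^{7m}-\lambda^{23m}>F_{k+1}$.

**Case 2:** $\|c-c_l\|<\lambda^{3m}$ for some $l\le k$. Then $\psi_l(c)=1$, and (28) gives

$$f^{\rm glob}(x)\ge F_l-2\lambda^{23m(l)}>F_{l+1}\ge F_{k+1}.$$

**Case 3:** $0<t=\|c-c_{k+1}\|<\lambda^{3m}$. Then $\psi_{k+1}(c)=1$ and $\Omega_m(c)\ge t^2$. Since $s_k^Tg_{k+1}=0$, Taylor's formula gives

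$$f^{\rm glob}(x)\ge F_{k+1}-C\lambda^{24m}t^2+\lambda^mt^2>F_{k+1}.$$

Hence $x_{k+1}$ is the unique global minimizer on the line.

*The function $f^{\rm loc}$.* Let $\pi_k(c)=(c-c_k)^T(c_{k+1}-c_k)/\|c_{k+1}-c_k\|^2$. Fix a smooth nondecreasing $\Lambda$ that equals 0 for $t\le1/3$ and 1 for $t\ge2/3$. Consider the arc of the spiral that starts one third of the way along $\Gamma_{k-1}$ and ends two thirds of the way along $\Gamma_k$. Let $\chi_k$ be the product of $\Lambda(\pi_{k-1})(1-\Lambda(\pi_k))$ with a tame cutoff that equals 1 near this arc and 0 beyond distance $m^{-3}$ from it.

Consecutive steps have comparable lengths and turn by at most $\pi/2+o(1)$. So $\pi_{k-1}>2/3$ on $\Gamma_k$ and $\pi_k<1/3$ on $\Gamma_{k-1}$. It follows that on $\Gamma_k$ we have $\chi_k=1-\Lambda(\pi_k)$ and $\chi_{k+1}=\Lambda(\pi_k)$, while all the other $\chi_l$ vanish. Near $c_k$, the function $\chi_k$ equals 1 and the others vanish.

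Define the quadratic $Q_k$ by

$$Q_k\big(c_k+a(c_{k-1}-c_k)+b(c_{k+1}-c_k)\big)=a^2-b^2.$$

Its coefficients are $O(\lambda^{-6m})$, by (9) for $k\ge1$ and by the right angle at $c_0$ for $k=0$. We may therefore set

$$f^{\rm loc}=f_0+\sum_{k\ge0}\chi_k\,\big(\ell_k+\lambda^{22m(k)}Q_k\big).$$

This function also has value $F_k$ and gradient $g_k$ at $x_k$. For $0\le t\le1$,

$$f^{\rm loc}(x_k+ts_k)=(1-\Lambda(t))f_-(t)+\Lambda(t)f_+(t),$$

where $f_-=z\varphi+\ell_k-\lambda^{22m}t^2$ and $f_+=z\varphi+\ell_{k+1}+\lambda^{22m(k+1)}(1-t)^2$ are evaluated along the segment.

The quadratic terms dominate the second derivative of $z\varphi$, so $f_-''<0<f_+''$. As $f_-'(0)=-\sigma_k$ and $f_+'(1)=0$, both $f_-'$ and $f_+'$ are negative on $[0,1)$. Also $f_--f_+\ge\lambda^{20m}-C\lambda^{22m}>0$. Therefore

$$\frac d{dt}f^{\rm loc}(x_k+ts_k)=(1-\Lambda)f_-'+\Lambda f_+'-\Lambda'\,(f_--f_+)<0\qquad(0\le t<1).$$

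On both sides of $t=1$ the function coincides locally with $f_+$, which has a strict local minimum there. This proves (c) and completes the proof of Theorem 2. ∎
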